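# Leftovers Go Only So Far: Sharp Rates for Private Training over Checkpoint Averages

Claude

*Autonomous unpublished manuscript*

## Abstract

Shejwalkar et al. (2022) improve differentially private (DP) training by taking each gradient step from the mean of the last $k$ checkpoints. In this work, we ask whether this method is a learning rate cut in disguise. On Lipschitz convex losses, it is not. The method slows progress by a factor of order $k$, but it lowers the worst-case error floor by a factor of only $\Theta(\log k)$. For the final model of a $T$-step run, the usual $\log T$ factor becomes $\Theta(\log T/\log k)$. We prove matching upper and lower bounds in long, high-dimensional runs, and the lower bounds hold in the presence of DP noise. Consequently, using the method from the first step inflates the optimal private risk by $\Theta(\sqrt{k/\log k})$ at the standard training length. In contrast, switching it on halfway provably beats averaging the same number of checkpoints at inference time.

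## 1 Introduction

The privacy analysis of DP stochastic gradient descent (DP-SGD) covers every intermediate model, so these checkpoints can be reused at no privacy cost. Shejwalkar et al. (2022) reuse them *during training*: each step starts from an aggregate of earlier checkpoints. They study an exponential moving average ($\mathsf{EMA_{tr}}$) and a uniform average of the last $k$ checkpoints ($\mathsf{UTA_{tr}}$). The latter is their most accurate method on public benchmarks. Their theory covers only aggregation after training, and they leave the training case to future work.

Without projection, $\mathsf{EMA_{tr}}$ with coefficient $\beta$ is exactly DP-SGD with its learning rate $\eta$ multiplied by $\beta$. Under $\mathsf{UTA_{tr}}$, each gradient eventually moves the model by $2/(k+1)$ times the usual amount. This suggests a question: *is training over $k$ checkpoints as good as multiplying the learning rate by $2/(k+1)$?*

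**Contributions in brief:** We answer this question for Lipschitz convex losses. The table gives the worst-case *error floor*, the part of the excess risk that longer training does not remove. Entries are in units of $\eta L^2$ and up to constants, where $L$ is the Lipschitz constant and the noise is no larger than the gradients. The last row is new.

| Training method | Effective learning rate | Floor, averaged output | Floor, final output |
|---|---|---|---|
| No aggregation | $\eta$ | $1$ | $\log T$ |
| $\mathsf{EMA_{tr}}$, $\beta=2/(k+1)$ | $2\eta/(k+1)$ | $1/k$ | $(\log T)/k$ |
| $\mathsf{UTA_{tr}}$, window $k$ | $2\eta/(k+1)$ | $1/\log k$ | $\log T/\log k$ |

**What training over a window gains (Section 3):** We know of no earlier convergence rate for $\mathsf{UTA_{tr}}$. It is a mean value iteration in the sense of Mann (1953), and the usual squared-distance argument gives a floor that is independent of $k$. Analyses of tail averaging (Shamir and Zhang, 2013; Wang et al., 2024) do not feed the average back. Other methods evaluate gradients at an average but update a separate sequence (Nesterov and Shikhman, 2015; Cutkosky, 2019), or feed back an exponential average (Au and Block, 2026).

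Our upper bounds use the multipliers of Zames and Falb (1968), which Lessard et al. (2016) brought to optimization. The new ingredient is a multiplier built from a squared logarithm. We pass to the final model by the suffix comparison of Shamir and Zhang (2013).

**Why it gains no more (Section 4):** We construct a loss on which $\mathsf{UTA_{tr}}$ starts next to the minimizer and develops a lasting oscillation. Goujaud et al. (2023) use planar rotations as cycles of the heavy-ball method. Our oscillation combines rotations at $\Theta(\log k)$ time scales.

Without training aggregation, logarithmic lower bounds are due to Harvey et al. (2019) and Zamani and Glineur (2023). Like Beretta et al. (2026), we accumulate the logarithm over stages of geometrically decreasing length.

## 2 Background and Preliminaries

### 2.1 Private Convex Learning

Let $\mathcal L(\theta)=\frac1n\sum_{i=1}^n\ell(\theta;d_i)$, where each $\ell(\cdot\,;d_i)$ is convex and $L$-Lipschitz on $\mathbb R^p$. We assume that $\mathcal L$ has a minimizer $\theta^*$, and write
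$$\operatorname{Risk}(\theta)=\mathbb E[\mathcal L(\theta)]-\mathcal L(\theta^*).$$

A *noisy gradient* $g_t$ is a full-batch subgradient, or an unbiased minibatch subgradient, plus independent noise $b_t\sim\mathcal N(0,\sigma^2I_p)$. Its conditional second moment is at most
$$B^2:=L^2+p\sigma^2.$$

With full batches and $\sigma^2=2L^2T/(n^2\rho)$, a $T$-step run is $\rho$-zCDP (Bun and Steinke, 2016). The standard training length is $T_0=n^2\rho/(2p)$, at which $p\sigma^2=L^2$. From initial distance $R$, averaged DP-SGD then attains the optimal rate (Bassily et al., 2014)
$$\mathsf{OPT}:=LR/\sqrt{T_0}.$$
Logarithms are natural, and all hidden constants are absolute.

### 2.2 Training over Checkpoint Aggregates

Given an initial window $\theta_{-k+1},\dots,\theta_0$, the method $\mathsf{UTA_{tr}}$ computes
$$\phi_t=\frac1k\sum_{i=0}^{k-1}\theta_{t-i},\qquad \theta_{t+1}=\phi_t-\eta g_t,\tag{1}$$
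where $g_t$ is a noisy gradient at $\phi_t$. We call $\theta_t$ a *checkpoint* and $\phi_t$ an *aggregate*. The case $k=1$ is ordinary DP-SGD. The initial window may come from earlier training. When we *start from* $\theta_0$, it holds $k$ copies of $\theta_0$.

We study two outputs: the final aggregate $\phi_T$, and the mean $\bar\phi$ of the last $\lceil T/4\rceil$ aggregates.

The method $\mathsf{EMA_{tr}}$ instead sets $\phi_{t+1}=(1-\beta)\phi_t+\beta\theta_{t+1}$. Substituting for $\theta_{t+1}$ gives $\phi_{t+1}=\phi_t-\beta\eta g_t$, which is the learning rate cut described above.

## 3 Using Checkpoint Aggregates to Lower the Error Floor

### 3.1 Excess Risk of Training over a Window

The following bounds are proved in Appendix A.

**Theorem 3.1.** *Let $k\ge2$ and $T\ge k^2$, and suppose that the initial window lies within distance $R$ of $\theta^*$. For every $\eta>0$,*
$$\operatorname{Risk}(\bar\phi)=O\left(\frac{kR^2}{\eta T}+\eta\min\left\{\frac{B^2}{\log k},\ L^2+\frac{p\sigma^2}{k}\right\}\right)$$
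*and*
$$\operatorname{Risk}(\phi_T)=O\left(\frac{kR^2}{\eta T}+\eta B^2\,\frac{\log T}{\log k}\right).$$

**The floor tends to zero as the window grows, with no smoothness assumption.** The second term of the minimum shows that very large noise, $p\sigma^2\ge kL^2$, is suppressed by the full factor $k$.

### 3.2 Switching Aggregation On Late

Shejwalkar et al. also allow ordinary training before aggregation begins. This avoids the factor $k$ in the first term.

**Corollary 3.2.** *Let $2\le k\le T^{1/3}$ and $\|\theta_0-\theta^*\|\le R$. Run DP-SGD for $\lfloor T/2\rfloor$ steps and $\mathsf{UTA_{tr}}$ for the remaining steps, with the same $\eta$. The final aggregate has risk*
$$O\left(\frac{R^2}{\eta T}+\eta B^2\left(\log k+\frac{\log T}{\log k}\right)\right).$$
*For large $T=\lfloor T_0\rfloor$, taking $k=\lceil e^{\sqrt{\log T}}\rceil$ and tuning $\eta$ gives $O((\log T)^{1/4}\,\mathsf{OPT})$.*

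**Remark:** It matters that the steps are not projected. Take $\mathcal L(\theta)=L\theta$ on $[0,\infty)$ and $\sigma=L$. Every projected checkpoint has mean at least $\eta\,\mathbb E(-L-b_t)_+=\Omega(\eta L)$, so the floor is $\Omega(\eta L^2)$ for all $k$.

## 4 Quantifying the Limits of Training over a Window

### 4.1 A Matching Lower Bound

We prove the next theorem in Appendix B.

**Theorem 4.1.** *There is a constant $C$ with the following property. Let $k\ge1$, $T\ge 2Ck^5$, $p\ge Ck^4\log T$ and $p\sigma^2\le L^2$. For all $\eta,R>0$, there are a convex $L$-Lipschitz loss and a starting point within distance $R$ of a minimizer such that the following holds with probability at least $1/2$. For every integer $m\in[Ck^5,T/2]$, every convex combination $\theta$ of the last $m$ checkpoints of (1) satisfies*
$$\mathcal L(\theta)-\mathcal L(\theta^*)=\Omega\left(\eta L^2\,\frac{\log(T/m)}{\log(2k)}\right).$$

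**Corollary 4.2.** *Let $T=\lfloor T_0\rfloor$ and $k\ge2$, with $T\ge(Ck)^6$ and $p\ge Ck^4\log T$. Consider the worst-case risk over losses and starting points with $\|\theta_0-\theta^*\|\le R$, under the best constant learning rate.*

1. *For $\mathsf{UTA_{tr}}$ started from $\theta_0$, it is $\Theta(\sqrt{k/\log k}\ \mathsf{OPT})$ for $\bar\phi$, and $\Theta(\sqrt{k\log T/\log k}\ \mathsf{OPT})$ for $\phi_T$.*
2. *For the mean of the last $m\le\sqrt T$ checkpoints of ordinary DP-SGD, it is $\Omega(\sqrt{\log T}\ \mathsf{OPT})$.*

*Proof.* The upper bounds follow by tuning $\eta$ in Theorem 3.1.

For the lower bounds, start from $0$ on the loss $L'\max\{\theta^{(1)}+R,0\}$, where $\theta^{(1)}$ is the first coordinate and $L'=\min\{L,kR/(6\eta T)\}$. By (2) and (3) in Appendix A, each aggregate has expected first coordinate at least $-e\eta L'T/k\ge-R/2$. By Jensen's inequality, each output above has risk $\Omega(\min\{LR,kR^2/(\eta T)\})$, with $k=1$ in part 2.

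Balance this against Theorem 4.1. For $\bar\phi$, use the last $\lfloor T/2\rfloor$ checkpoints. For $\phi_T$, use the last $\lceil Ck^5\rceil$. For part 2, use $k=1$ and the last $\lceil\sqrt T\rceil$. ∎

**Thus $\mathsf{UTA_{tr}}$ is worse than the corresponding learning rate cut by a factor polynomial in $k$.** Theorem 3.1 shows that $kT_0$ steps are enough for $\bar\phi$ to recover the optimal rate. Comparing part 2 with Corollary 3.2 also shows that **training over a window can beat inference over the same window by an unbounded factor.**

### 4.2 Proof Intuition

Suppose that the checkpoints rotate on a unit circle with a period slightly longer than the window, detuned by a phase $\delta$. The aggregate then rotates at radius about $\delta$, so the loss could remain of order $\delta$. However, the gradients required for this motion are tilted by an angle of about $\delta$, and no convex function has such gradients. The violation at a short lag $m$ is about $\delta^2|m|/k$.

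A faster rotation in fresh coordinates repairs this violation at one scale, but creates its own at finer scales. The repairs stop after about $\log k$ scales, when the lag reaches one step. With bounded gradients, they can absorb a violation of order $|m|/(k\log^2k)$. This permits $\delta\approx1/\log k$.

## 5 Conclusions

We determined the worst-case error of training over a uniform window of checkpoints on Lipschitz convex losses. The window lowers the floor by a factor of $\log k$, whereas an exponential average with the same effective learning rate lowers it by $k$.

The bounds are asymptotic and do not rank the methods at the small windows used in experiments. We have not shown that they are tight when $L^2\ll p\sigma^2\ll kL^2$, or when the run or the dimension is small relative to $k$. The rates for other window shapes also remain open.

## A Details and Extensions for Theorem 3.1

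Write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. A power series in $z$ acts on sequences by convolution, with $z$ the one-step delay.

### A.1 Helper Lemmas

**Lemma A.1.** *Run (1) with all $g_t=0$ in a normed space, from a window of diameter $D$. Then $\phi_t$ converges to a point $\phi_\infty$ in the convex hull of the window, and*
$$\|\phi_t-\phi_\infty\|\le D\,2^{-\lfloor t/k\rfloor},\qquad \|\phi_{t+1}-\phi_t\|\le \frac Dk\,2^{-\lfloor t/k\rfloor}.$$

*Proof.* For $1\le j\le k$, write $\theta_{t+j}$ as a convex combination of the window at time $t$. If $j\le k-i$, it gives $\theta_{t-i}$ weight at least $1/k$. Otherwise it gives weight at least $(k-i)/k^2$, through $\theta_{t+1},\dots,\theta_{t+k-i}$. The common weights $(k-i)/k^2$ sum to at least $1/2$, so the diameter halves every $k$ steps. The claims follow because the convex hulls are nested and $\phi_{t+1}-\phi_t=(\phi_t-\theta_{t+1-k})/k$. ∎

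Define
$$A(z)=\frac{z+\dots+z^k}{k},\qquad H(z)=\frac{A(z)}{1-A(z)}=\sum_{j\ge1}h_jz^j.$$
By linearity, for any point $u$,
$$\phi_t-u=\iota_t-\eta\sum_{j=1}^th_jg_{t-j},\tag{2}$$
where $\iota_t+u$ is the aggregate of the run without gradients.

For $j\le k$ we have $h_j=k^{-1}(1+1/k)^{j-1}$. Each later term is the mean of the preceding $k$ terms, so Lemma A.1 applies. The limit is $h_\infty=1/A'(1)=2/(k+1)$. With $h_0=0$, we obtain
$$0\le h_j\le\frac ek,\quad \sum_{j\ge1}|h_j-h_{j-1}|=O(1/k),\quad \sum_{j\ge1}|h_j-h_\infty|=O(1),\quad \sum_{j\ge1}|h_j-h_\infty|^2=O(1/k).\tag{3}$$

**Lemma A.2.** *Let $k\ge2$ and $0<\mu\le\log k$. There is a series $N(z)=\sum_{j\ge0}N_jz^j$ with nonnegative, nonincreasing coefficients and $N(1)=\mu$, such that $M(z)=1+k(1-z)N(z)$ satisfies*
$$\operatorname{Re}[M(z)H(z)]\ge-45/\mu\qquad(|z|=1,\ z\ne1).$$

*Proof.* Put $r=1-1/k$, and define
$$\Lambda(z)=\log\frac1{1-rz},\qquad N(z)=\frac{\mu\,\Lambda(z)^2}{z^2\log^2k}.$$
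The coefficient of $z^j$ in $\Lambda^2$ is $\frac{2r^j}{j}\sum_{i=1}^{j-1}\frac1i$, which is nonincreasing for $j\ge2$. Also $\Lambda(1)=\log k$, so $N(1)=\mu$.

Let $z=e^{i\omega}$ with $0<|\omega|\le\pi$. Put $s=|1-z|$ and $q=(1-z^k)/(1-A)$. Then $k(1-z)H=zq$, so
$$MH=H+\frac{\mu}{\log^2k}\cdot\frac{q\Lambda^2}{z}.$$
When $q\ne0$,
$$\operatorname{Re}\frac1q=\operatorname{Re}\frac1{1-z^k}-\frac1k\operatorname{Re}\frac z{1-z}=\frac12+\frac1{2k}.$$
Hence $\operatorname{Re}q\ge|q|^2/2$ and $|q|\le2$.

*The first term.* If $ks\ge1$, we use $|H|=|q|/(ks)$. If $ks\le1$, then $|1-A|\le(k+1)s/2\le3ks/4$. This gives $|A|\ge1/4$ and $|q|=ks|A|/|1-A|\ge1/3$. Moreover $\operatorname{Re}H\ge-1/2$, because $|A|\le1$. In both cases,
$$\operatorname{Re}H\ge-\frac{3|q|}{2\max\{1,ks\}}.$$

*The second term.* Write $\Lambda e^{-i\omega/2}=a+ib$. The identity $|1-rz|^2=k^{-2}+rs^2$ gives $s/\sqrt2\le|1-rz|\le2$. Therefore
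$$|b|\le|\operatorname{Im}\Lambda|+\frac s2|\operatorname{Re}\Lambda|\le\frac\pi2+\log2.$$
It follows that
$$\operatorname{Re}\frac{q\Lambda^2}z\ge\frac{|q|^2a^2}2-2b^2-2|qab|\ge\frac{|q|^2|\Lambda|^2}4-7b^2\ge\frac{|q|^2|\Lambda|^2}4-36.$$

If $s\ge k^{-1/2}$, the two estimates give
$$\operatorname{Re}(MH)\ge-\frac3{\sqrt k}-\frac{36\mu}{\log^2k}\ge-\frac{39}\mu.$$
Otherwise $|1-rz|^2\le1/k$, so $|\Lambda|\ge\frac12\log k$ and
$$\operatorname{Re}(MH)\ge\frac{\mu|q|^2}{16}-\frac{3|q|}2-\frac{36}\mu\ge-\frac{45}\mu.\qquad∎$$

**Lemma A.3.** *Let $u$ be a random point determined before step $0$, and let $\|\theta_i-u\|_{L^2}\le R$ on the initial window. Put $a_t=\mathbb E[\mathcal L(\phi_t)-\mathcal L(u)]$. Suppose that $a_t\ge-\Delta$ for $0\le t<m$, where $\Delta\ge0$. Then for $0<\mu\le\log k$,*
$$\sum_{t<m}a_t=O\left(\frac{kR^2}\eta+\frac{\eta B^2m}\mu+(1+\mu)kBR+\mu k\Delta\right).$$

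*Proof.* Let $x_t=\phi_t-u$, and set $x_t,\iota_t,a_t$ to zero for $t<0$. Then
$$(Mx)_t=x_t+k\sum_{j\ge1}(N_{j-1}-N_j)(x_t-x_{t-j}).$$
The coefficients $N_{j-1}-N_j$ are nonnegative, so convexity gives $\mathbb E\langle g_t,(Mx)_t\rangle\ge(Ma)_t$. Summing over $t$,
$$\sum_{t<m}\mathbb E\langle g_t,(Mx)_t\rangle\ge\sum_{t<m}a_t+k\sum_{j<m}N_ja_{m-1-j}\ge\sum_{t<m}a_t-\mu k\Delta.\tag{4}$$

By (2), $Mx=M\iota-\eta MHg$. Let $S=\sum_{t<m}g_t$. Lemma A.1, applied in $L^2$, gives $\|\iota_\infty\|_{L^2}\le R$ and
$$\sum_{t\ge0}\|(M\iota)_t-\iota_\infty\|_{L^2}\le(4+5\mu)kR.$$
Thus $M\iota$ contributes at most $\mathbb E\langle S,\iota_\infty\rangle+(4+5\mu)kBR$ to the left side of (4).

Next write $MH=h_\infty z/(1-z)+P$. By (3), the coefficients of $P$ are absolutely summable. On the unit circle, $\operatorname{Re}P=\operatorname{Re}(MH)+h_\infty/2$. Use the identity $2\sum_{s<t<m}\langle g_s,g_t\rangle=\|S\|^2-\sum_{t<m}\|g_t\|^2$ for the first summand, and Parseval's identity for $P$. Lemma A.2 then gives
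$$\sum_{t<m}\langle g_t,(MHg)_t\rangle\ge\frac{h_\infty}2\|S\|^2-\frac{45}\mu\sum_{t<m}\|g_t\|^2.$$
Finally, $\langle S,\iota_\infty\rangle-\eta h_\infty\|S\|^2/2\le\|\iota_\infty\|^2/(2\eta h_\infty)$. Substituting these bounds into (4) proves the lemma. ∎

### A.2 Proof of Theorem 3.1

We allow a general comparator $u$ as in Lemma A.3. The theorem is the case $u=\theta^*$.

**The averaged output:** Take $m=T+1$, $\mu=\log k$ and $\Delta=\operatorname{Risk}(u)$. Since $T\ge k^2=\Omega(k\log^3k)$, the AM–GM inequality absorbs the term $(1+\mu)kBR$. We obtain
$$\frac1T\sum_{t=0}^T\operatorname{Risk}(\phi_t)=O\left(\operatorname{Risk}(u)+\frac{kR^2}{\eta T}+\frac{\eta B^2}{\log k}\right).\tag{5}$$
By convexity, $\operatorname{Risk}(\bar\phi)$ is at most four times the left side.

For the other term of the minimum, take $u=\theta^*$ and write
$$\phi_t-\theta^*=\Big(\iota_\infty-\eta h_\infty\sum_{s<t}g_s\Big)+r_t.$$
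The first part is a gradient iteration with step $\eta h_\infty$. Its expected inner products with $g_t$ therefore sum to $O(kR^2/\eta+T\eta B^2/k)$.

The remainder $r_t$ is determined before step $t$, so $\mathbb E\langle g_t,r_t\rangle\le L\|r_t\|_{L^2}$. By (2), (3) and independence of the Gaussian noise,
$$\|r_t\|_{L^2}\le\|\iota_t-\iota_\infty\|_{L^2}+O\big(\eta L+\eta\sqrt{p\sigma^2/k}\big).$$
Summing over $t$ and applying AM–GM gives the claimed bound.

**The final output:** Put $B'=B+R\,2^{-T/(2k)}/\eta$. By (2), (3) and Lemma A.1,
$$\|\phi_{t+1}-\phi_t\|_{L^2}=O(\eta B'/k)\qquad(t\ge T/2-k).$$
Since $\theta_{t+1}=\phi_t-\eta g_t$, the window at any time $s\ge T/2$ lies within $L^2$-distance $O(\eta B')$ of $\phi_s$.

Let $V_j=\min_{T-j\le t\le T}\operatorname{Risk}(\phi_t)$. Lipschitz continuity gives $\operatorname{Risk}(\phi_T)\le V_k+O(\eta B'^2)$.

For $k\le j\le T/4$, let $s$ attain $V_{2j}$. If $s\ge T-j$, then $V_j=V_{2j}$. Otherwise, apply Lemma A.3 on $[s,T]$ with $u=\phi_s$, $\Delta=0$ and $\mu=\min\{\sqrt{j/k},\log k\}$. Its left side is at least $j(V_j-V_{2j})$, so
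$$V_j-V_{2j}=O\left(\eta B'^2\left(\sqrt{k/j}+\frac1{\log k}\right)\right).$$

Sum this over $j=k,2k,4k,\dots$, stopping at the first $j>T/4$. That last $V_j$ is bounded by (5). Also $2^{-T/k}\log T=O(k/T)$, because $T\ge k^2$. Therefore
$$\operatorname{Risk}(\phi_T)=O\left(\operatorname{Risk}(u)+\frac{kR^2}{\eta T}+\eta B^2\frac{\log T}{\log k}\right).\tag{6}$$
This completes the proof. ∎

### A.3 Proof of Corollary 3.2

Let $\tau=\lfloor T/2\rfloor$. For any $u$ determined before step $t$, an ordinary step satisfies
$$\mathbb E\|\theta_{t+1}-u\|^2\le\mathbb E\|\theta_t-u\|^2-2\eta\,\mathbb E[\mathcal L(\theta_t)-\mathcal L(u)]+\eta^2B^2.\tag{7}$$
Let $U_j$ be the least risk among $\theta_{\tau-j},\dots,\theta_\tau$. Summing (7) from the checkpoint attaining $U_{2j}$, with that checkpoint as $u$, gives $U_j-U_{2j}\le\eta B^2$ for $2j\le\tau$. Summing it with $u=\theta^*$ gives $U_j=O(R^2/(\eta T)+\eta B^2)$ for $j\ge\tau/2$.

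Hence the checkpoint $u=\theta_s$ attaining $U_{\lceil\tau/k\rceil}$ has risk $O(R^2/(\eta T)+\eta B^2\log k)$. No checkpoint in $[s,\tau]$ has smaller risk, so (7) gives $\|\theta_t-u\|_{L^2}^2=O(\eta^2B^2T/k)$ on that interval. Members of the window at time $\tau$ that precede $s$ are within $k\eta B$ of $u$. They satisfy the same bound, since $k^3\le T$. Apply (6) to the second phase with this $u$. ∎

## B Details for Theorem 4.1

### B.1 An Oscillation Compatible with Convexity

**Lemma B.1.** *For every $k\ge1$, there are vectors $(w_t)_{t\in\mathbb Z}$ of norm at most $1$ and a number $\Gamma=\Omega(1/\log(2k))$ such that $\bar w_t=\frac1k\sum_{i=1}^kw_{t-i}$ satisfies*
$$\langle w_t,\bar w_s\rangle\ge\langle w_t,\bar w_t\rangle=-\Gamma\qquad\text{for all }s,t.$$

*Proof.* Let $K=k+1$. For $k\le2$, rotate a unit vector by $2\pi/K$ per step, so that $\bar w_t=-w_t/k$. Now assume $k\ge3$.

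*One rotation.* Fix an integer $1\le j\le K/2$, an amplitude $\alpha>0$, and a phase $\delta$ such that $\pi/\delta\ge4$ is an integer. Put
$$\omega=\frac{2(\pi j-\delta)}K,\qquad a=\frac{\sin(\delta+\omega/2)}{k\sin(\omega/2)}\ge\frac{\sin\delta}{\pi j}\ge\frac\delta{5j}.$$
Let $w_t=\sqrt{\alpha/a}\,(\cos\omega t,\sin\omega t)$. Then $\|w_t\|^2\le5\alpha j/\delta$. Summing the cosines gives
$$\langle w_t,\bar w_{t+m}\rangle=-\alpha\cos(\omega m+\delta).$$
We call $\alpha[\cos\delta-\cos(\omega m+\delta)]$ the *gain* at lag $m$.

Write $m=lK+r$ with $|r|\le K/2$, and let $x=|r|/K$. Modulo $2\pi$, the angle $\omega m+\delta$ equals $\omega r-(2l-1)\delta$. Every odd multiple of $\delta$ is at distance at least $\delta$ from $2\pi\mathbb Z$. The gain is therefore at least
$$\alpha\big[\cos\delta-\cos((\delta-\omega|r|)_+)\big]\ge-\alpha\delta\min\{2\pi jx,1\}.\tag{8}$$

*Many rotations.* Let $\nu=\lfloor\log_2(K/2)\rfloor$, $Q=1000$ and $\kappa_i=\nu-i$. We place the following rotations in orthogonal planes:

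- A leading rotation with $j=1$, $\delta=\pi/(Q\nu)$ and $\alpha=1/\nu$.
- For each level $0\le i<\nu$, two rotations with $j\in\{2^i,2^{i+1}\}$, phase $\delta_i=\pi/(Q\kappa_i)$ and amplitude $\alpha_i=2^{-i}/(\nu\kappa_i)$.

Their total squared norm is at most $20Q/\pi\le7Q$. We claim that their total gain is nonnegative at every lag. If $r=0$, this follows from (8).

Otherwise, let $i$ be the largest level with $2^ix\le1/2$. Since $x\ge1/K$ and $2^{\nu-1}>K/8$, we have $2^ix>1/8$. The two angles $\omega m+\delta_i$ at level $i$ differ by $\pm2\pi2^ix$ modulo $2\pi$. Their cosines thus sum to at most $2\cos(\pi/8)$, and their joint gain is at least $\alpha_i/10$.

We bound the negative contributions by (8):

- The leading rotation loses at most $\pi^22^{-i}/(Q\nu^2)\le\pi^2\alpha_i/Q$.
- The levels $i'<i$ lose at most $\frac{3\pi^22^{-i}}{Q\nu}\sum_{i'<i}\kappa_{i'}^{-2}\le6\pi^2\alpha_i/Q$.
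- The levels $i'>i$ lose at most $\sum_{i'>i}2\alpha_{i'}\delta_{i'}\le6\pi\alpha_i/Q$, because $\kappa_i/\kappa_{i'}\le1+i'-i$.

These losses total less than $\alpha_i/10$, which proves the claim. Dividing all vectors by $\sqrt{7Q}$ gives the lemma with $\Gamma\ge1/(14Q\nu)$. ∎

### B.2 Proof of Theorem 4.1

By rescaling, we may take $\eta=1$ and $L=4$. All examples have the same loss. We first design a noiseless trajectory that starts from $0$, then fit a convex loss to it, and finally add the noise.

**Fast coordinates:** Let $W=64k^3$. Define the vector $\xi_t$ with coordinates $(1-|t/W-l|)_+$ for integers $l\ge1$. It is nonnegative, vanishes for $t\le0$, has norm at most $1$, and is $(2/W)$-Lipschitz in $t$. Also,
$$\|\xi_s-\xi_t\|^2\ge1/2\qquad\text{if }t\ge W\text{ and }|s-t|\ge2W.\tag{9}$$

With orthonormal vectors $e_t$, put $v_t=(e_t,\ \xi_t\otimes w_t)$ for $0\le t<T$, and $v_t=0$ for $t<0$. The intended checkpoint at time $t+1$ is $v_t$. The intended aggregate is $x_t=\frac1k\sum_{i=1}^kv_{t-i}$.

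The first block ensures that $\|x_s-x_t\|\ge1/k$ for distinct $s,t\ge0$. The second block of $x_s$ is within $2k/W$ of $\xi_s\otimes\bar w_s$. Lemma B.1 therefore gives
$$\langle v_t,x_s-x_t\rangle\ge\Gamma\|\xi_t\|^2-\Gamma\langle\xi_t,\xi_s\rangle-\frac1{16k^2}.\tag{10}$$

**Slow coordinates:** Add one coordinate for each $j\ge1$ with $m_j:=T2^{-j}\ge Ck^5$. Define
$$I_j=\{t:m_j<T-t\le3m_j/2\},\qquad\lambda_j=\frac{4k}{m_j},\qquad D_j=\sqrt{\frac{\Gamma}{4\lambda_j}}.$$
The intervals $I_j$ are disjoint. Let $F_{t,j}=\lambda_jD_j$ for $t\in I_j$, and $F_{t,j}=0$ otherwise. The intended checkpoints $Y_t$ and their aggregates $y_t$ obey
$$Y_{t+1,j}=(1-\lambda_j)y_{t,j}+F_{t,j}.$$
These coordinates stay in $[0,D_j]$. Their gradients have size at most $\lambda_jD_j$, so (2) and (3) give
$$|y_{t+1,j}-y_{t,j}|=O(\lambda_jD_j/k).\tag{11}$$

During $I_j$, the maximum of $D_j-Y_{t,j}$ over the window shrinks by a factor $1-\lambda_j$ every $k$ steps. There are at least $1/\lambda_j$ such blocks, so the whole window ends above $D_j/2$.

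Let $t_0$ be the first index of that window. By induction, $Y_{t,j}\ge\frac12D_je^{-4\lambda_j(t-t_0)/k}$ for all $t\ge t_0$. The inductive step uses Jensen's inequality and $(1-\lambda_j)e^{2\lambda_j}\ge1$. Since $T-t_0\le2m_j$,
$$Y_{t,j}\ge\tfrac12e^{-32}D_j\qquad(T-m_j+1\le t\le T).\tag{12}$$

**The loss:** Let $\Psi(y)=\frac12\sum_j\lambda_jy_j^2$. For $0\le t<T$, define
$$\psi_t(x,y)=\Psi(y)+\frac{\|x\|^2+\|x_t\|^2}4+\Big\langle\frac{x_t}2-v_t,\ x-x_t\Big\rangle+\frac\Gamma2\|\xi_t\|^2-\langle F_t,y-y_t\rangle.$$
A gradient step on $\psi_t$ from $(x_t,y_t)$ lands at $(v_t,Y_{t+1})$, as intended. Set $f=\max\{\Psi,\psi_0,\dots,\psi_{T-1}\}$, which is convex.

For $s\ne t$, at the point $(x_s,y_s)$ we have
$$\begin{aligned}\psi_s-\psi_t&=\frac{\|x_s-x_t\|^2}4+\langle v_t,x_s-x_t\rangle+\frac\Gamma2\big(\|\xi_s\|^2-\|\xi_t\|^2\big)+\langle F_t,y_s-y_t\rangle\\&\ge\frac3{16k^2}+\frac\Gamma2\|\xi_s-\xi_t\|^2+\langle F_t,y_s-y_t\rangle,\end{aligned}$$
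by (10). The last term vanishes unless $t\in I_j$ for some $j$, in which case $t\ge T/4\ge W$. There are two cases:

- If $|s-t|\ge2W$, the term has size at most $\lambda_jD_j^2=\Gamma/4$, and (9) compensates for it.
- If $|s-t|<2W$, then (11) and $\Gamma\le1$ bound its size by $O(k^3/m_j)$. This is at most $1/(16k^2)$ for large $C$.

Thus $\psi_s$ exceeds every other $\psi_t$ at $(x_s,y_s)$ by at least $1/(8k^2)$. For $s\ge1$, it also exceeds $\Psi$ there by at least $\|x_s\|^2/2\ge1/(2k^2)$.

We now reduce the dimension. By Johnson and Lindenstrauss (1984), $T$ vectors of bounded norm have a linear image in dimension $O(\varepsilon^{-2}\log T)$ that preserves all their inner products to within $\varepsilon$. Apply this to the $v_t$ with $\varepsilon=1/(100k^2)$, and define $x_t$, $\psi_t$ and $f$ from the images. All the margins remain at least $1/(20k^2)$, and $\|v_t\|\le3/2$. The construction uses $O(k^4\log T)\le p$ coordinates, and the loss ignores the others.

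Taking $s=0$ shows that $f(0)=0$. Since $f\ge\Psi\ge0$, the origin is a minimizer.

**Adding the noise:** Start from $(-\varepsilon_0v_0,0)$, with $\varepsilon_0>0$ sufficiently small. This point is within distance $R$ of the origin, and $\psi_0$ is the only active piece there.

Consider the auxiliary noisy run that uses $\psi_t$ at step $t$. In each coordinate, the error $E_t$ of its checkpoints relative to the intended ones satisfies
$$E_{t+1}=\frac{1-\lambda}k\sum_{i=0}^{k-1}E_{t-i}-b_t.$$
Here $\lambda=1/2$ in fast coordinates, and $\lambda=\lambda_j$ in slow ones. The impulse response of this recursion lies in $[0,1]$ and sums to $1/\lambda$. So the errors of checkpoints and aggregates are Gaussian, independent across coordinates, and have variance at most $\sigma^2/\lambda$. Their means have norm $O(\varepsilon_0)$.

Each difference $\psi_s-\psi_t$ is affine. Its slope has norm $O(1)$ in the fast coordinates, and equals $F_t-F_s$ in the slow ones. Since $F_{t,j}^2/\lambda_j\le1/4$, the errors perturb this difference by a Gaussian with standard deviation $O(\sigma)$. The same is true of the tangent lower bound to the convex function $\psi_s-\Psi$ at $(x_s,y_s)$.

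By assumption, $\sigma^2\le16/(Ck^4\log T)$. For large $C$, Gaussian tail bounds and a union bound over $O(T^2)$ events show that the following hold together with probability at least $1/2$:

- At every step $t$, the piece $\psi_t$ is the only active one.
- Every aggregate error has norm at most $1$ in the fast coordinates.
- Every checkpoint error in slow coordinate $j$ has size at most $\frac14e^{-32}D_j$.

On this event, the auxiliary run is the actual run on $f$, and every gradient of $f$ that it encounters has norm less than $4$.

**The excess loss:** Define $\mathcal L(\theta)=\inf_{\theta'}\{f(\theta')+4\|\theta-\theta'\|\}$. This function is convex and $4$-Lipschitz, with minimum $\mathcal L(0)=0$. It has the same gradients as $f$ along the run. It is also at least $\Psi$ wherever $\|\nabla\Psi\|\le4$, which includes the convex hull of the checkpoints.

Let $\theta$ be a convex combination of the last $m$ checkpoints. By (12), its slow coordinate $j$ is at least $\frac14e^{-32}D_j$ whenever $m_j\ge m$. There are $\lfloor\log_2(T/m)\rfloor\ge1$ such coordinates, and each contributes $\Omega(\lambda_jD_j^2)=\Omega(\Gamma)$ to $\Psi$. Hence
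$$\mathcal L(\theta)-\mathcal L(0)=\Omega\big(\Gamma\log(T/m)\big)=\Omega\left(\frac{\log(T/m)}{\log(2k)}\right).\qquad∎$$
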